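# THE EXACT RATE OF GIROSI'S APPROXIMATION BY GAUSSIANS WITH DIFFERENT CENTERS AND VARIANCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Girosi's method approximates an integral of Gaussians with different centers and variances by $n$ terms, with coefficients of equal size and with nodes at which the density does not vanish. For each fixed dimension $d$ we show that the best worst-case uniform error of such sums is of exact order $n^{-1}(\ln\ln n)^{d/4}$, both without weights and with the weights of Kon, Raphael and Williams. One smooth, compactly supported density attains this order for all $n$. Applications include an improved weighted upper bound for $f\in\mathcal L^p_s(\mathbb R^d)$, $s>d$, and the exact order of equally weighted coresets for Gaussians of variable width.

## 1. Introduction

Girosi [5] used the VC bounds of statistical learning theory (SLT) to replace a kernel integral by an average of $n$ signed sections of the kernel, sampled from the density of the integral. Kon, Raphael and Williams [12] introduced weights which carry the method over to $L^p$ densities. A principal example in both papers is the Gaussian kernel in which the center and the variance both vary. In a fixed dimension the uniform error obtained is $O(\sqrt{\ln n/n})$.

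We determine how far this can be improved by a better choice of the sample. The answer is
$$\frac{(\ln\ln n)^{d/4}}{n}.$$
This order can be achieved for every density that is integrable against the weight, and we construct a smooth density for which no sample does better. The constants depend on $d$. The lower bound concerns sums of the form used in [5, 12], whose coefficients are prescribed and whose nodes lie where the density is nonzero.

Gnecco and Sanguineti [6] removed the logarithm from Girosi's bound by means of Rademacher complexity. General discrepancy bounds for VC classes [14] improve the exponent $1/2$ by an amount of order $1/d$. The closest earlier results concern Gaussians with one common variance. For these, Phillips and Tai [15] obtained the order $\sqrt{\ln n}/n$, and Tai [18] obtained the optimal order $1/n$. Our example shows that Tai's theorem fails for variable variances, even on the line, and our upper bound identifies the loss exactly. Approximation with freely chosen coefficients is a different problem, for which see [3, 7, 8].

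The iterated logarithm comes from the Gaussian tails. One can find $q^d$ Gaussians, all of size about 1 at the origin, each of which outweighs all the others at some point at distance about $q^2$. Giving them a common sign costs about $q^d$ at the origin. Otherwise an error of size $e^{-Cq^4}$ and of prescribed sign appears at one of the distant points. These errors accumulate along a tree of depth $e^{Cq^4}$, whose size is doubly exponential in $q^4$.

Section 2 fixes the notation. Section 3 states the main result, Theorem 2, and constructs the example. Section 4 proves the matching upper bound. Applications to Sobolev spaces and coresets are given in Section 5.

## 2. SLT Background and Definitions

The dimension $d\ge1$ is fixed. The letters $c,C$ denote positive constants which depend only on $d$ and may change from line to line. We write $\|\cdot\|_\infty$ for the supremum norm on $\mathbb R^d$, $e_1$ for the first unit vector, and
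$$\ell(n)=\big(\ln\ln(n+15)\big)^{d/4}.$$

For $\xi=(t,\sigma)\in\mathbb R^d\times(0,\infty)$ let $\Gamma(x,\xi)=\exp(-\pi|x-t|^2/\sigma)$. We consider two pairs of weights:

- **(U)** $g(\xi)=1$ and $\kappa(x)=1$, as in [5];
- **(W)** $g(\xi)=\exp\big(-\frac\pi3\min(1,1/\sigma)|t|^2\big)$ and $\kappa(x)=\exp(\pi|x|^2)$, as in [12, (19)].

In either case put $K(x,\xi)=\Gamma(x,\xi)/(g(\xi)\kappa(x))$.

**Definition 1.** *A bump is a function $\gamma(x)=\alpha e^{-a|x-t|^2}$ with $t\in\mathbb R^d$, $a>0$ and height $0<\alpha\le1$.*

Every $K(\cdot,\xi)$ is a bump. In case (W) this follows by completing the square, since $|t|^2\le(1+\sigma)(|x-t|^2/\sigma+|x|^2)$ gives $K\le1$.

**Definition 2.** *Let $\Lambda$ be a real Borel function with $\Lambda g\in L^1$, and let $f(x)=\int\Gamma(x,\xi)\Lambda(\xi)\,d\xi$. The best error of Girosi's sums is*
$$E_n(\Lambda)=\inf_{\xi_1,\dots,\xi_n}\ \sup_x\frac1{\kappa(x)}\left|f(x)-\frac{\|\Lambda g\|_{L^1}}n\sum_{i=1}^n\operatorname{sgn}(\Lambda(\xi_i))\frac{\Gamma(x,\xi_i)}{g(\xi_i)}\right|,\tag{1}$$
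*where $\operatorname{sgn}0=0$.*

These are the sums of Theorem 2 and Corollary 4 of [12]. From SLT we need only the following qualitative statement.

**Theorem 1.** *(Vapnik and Chervonenkis, see [19]). Let $0\le K(x,\xi)\le1$ be continuous in $x\in\mathbb R^d$ and measurable in $\xi$. Suppose the sets $\{\xi:K(x,\xi)\ge\alpha\}$ form a class of finite VC dimension. For independent samples $\xi_i$ from a probability measure $\mu$, the averages $N^{-1}\sum_{i\le N}K(\cdot,\xi_i)$ converge to $\int K(\cdot,\xi)\,d\mu$ in the supremum norm, in probability.*

This applies to our kernels because the functions $\ln K(x,\cdot)$ lie in a finite dimensional space.

We will also use the elementary estimate
$$|\mathcal R_k(Z)|\le2^{-k}e^{2|Z|},\qquad\text{where }\ \mathcal R_k(Z)=e^Z-\sum_{j<k}Z^j/j!.\tag{2}$$

## 3. The Exact Rate and an Example Attaining It

**Theorem 2.** *Assume either (U) or (W).*

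*(a) If $\Lambda g\in L^1$, then for every $n\ge1$*
$$E_n(\Lambda)\le C\,\|\Lambda g\|_{L^1}\frac{\ell(n)}n.$$
*If $\|\Lambda g\|_{L^1}>0$, this bound is achieved with nodes at which $\Lambda\neq0$.*

*(b) There is a nonnegative $\Lambda\in C_c^\infty(\mathbb R^{d+1})$, vanishing for $\sigma\le0$ and with $\|\Lambda g\|_{L^1}=1$, such that for every $n\ge1$*
$$E_n(\Lambda)\ge c\,\frac{\ell(n)}n.$$

The density in (b) belongs to every $L^p$, so the lower bound applies to all the exponents considered in [12]. We prove (b) first, starting from a finite configuration.

**Proposition 3.** *Let $q$ be a sufficiently large integer and $H=\exp\exp(Cq^4)$. There are $N\le H$ points $\xi_i=(t_i,\sigma_i)$, with $|t_i|\le H$ and $1/H\le\sigma_i\le\pi$, such that every*
$$G=\sum_{i=1}^Nc_i\Gamma(\cdot,\xi_i),\qquad c_i\in\{1\}\cup(-\infty,-1],$$
*satisfies*
$$\|G\|_\infty\ge cq^d,\qquad\sum_i|c_i|\le N(\|G\|_\infty+N).\tag{3}$$

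**Proof:** The second inequality holds for any points, because $G(t_i)\le c_i+N$.

*Step 1. One cluster.* Let $B=\{1+\frac1q,1+\frac2q,\dots,2\}^d$ and $R=C_*q^2$, where $C_*\ge4d$ is a large constant. For $b\in B$ put
$$a_b=1+|b|^2/R,\qquad\gamma_b(x)=\exp\big(-a_b|x-b/a_b|^2\big),\qquad x_b=Rb/|b|^2.$$
Then $1\le a_b\le2$, $e^{-4d}\le\gamma_b(0)\le1$ and $1\le|x_b|\le R$. For $b\ne b'$ we have $|x_b-x_{b'}|=R|b-b'|/(|b||b'|)\ge1$. Expanding the square gives
$$\gamma_{b'}(x_b)=\gamma_{b'}(0)\exp\Big(-|x_b|^2+R-\frac{R|b'-b|^2}{|b|^2}\Big).$$
Choose $C_*$ so that $\sum_{j\in\mathbb Z^d\setminus\{0\}}e^{-C_*|j|^2/(4d)}\le\frac12e^{-4d}$. Then
$$\gamma_b(x_b)-\sum_{b'\ne b}\gamma_{b'}(x_b)\ge\eta:=\tfrac12e^{-4d-R^2}.\tag{4}$$

*Step 2. A tree of clusters.* Let $D=\lceil q^d/\eta\rceil$, $N=\sum_{l=1}^Dq^{dl}$ and $\delta=N^{-6}$. Note that $N\ge\max(q^d,R)$. For a word $v=v_1\cdots v_{|v|}$ over $B$ with $0\le|v|\le D$, define
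$$o_v=\sum_{l=1}^{|v|}\delta^{l-1}x_{v_l},\qquad o_v'=o_v+\delta^{|v|-1/2}e_1.$$
Our $N$ Gaussians are $\gamma_b\big((x-o_u)/\delta^{|u|}\big)$ for $|u|<D$ and $b\in B$. We denote their coefficients by $c_{u,b}$. Since $\ln D\le Cq^4$, the stated bounds on $N$, $t_i$ and $\sigma_i$ hold.

Let $x\in\{o_v,o_v'\}$ and $y=(x-o_u)/\delta^{|u|}$. There are three cases.

- If $v$ begins with $ub$, then $y=x_b+O(N^{-3})$.
- If $v=u$, then $y=0$ for $x=o_v$, and $|y|=N^3$ for $x=o_v'$.
- Otherwise the longest common prefix of $u$ and $v$ has length $l<|u|$. The points $0$ and $x_b$, $b\in B$, are 1-separated, so $|x-o_u|\ge\delta^l/2$ and $|y|\ge N^6/2$.

We may assume $\|G\|_\infty\le q^d$, so that $\sum|c_i|\le2N^2$. Define $A_\emptyset=0$ and $A_{ub}=A_u+\sum_{b'}c_{u,b'}\gamma_{b'}(x_b)$. The three cases give
$$G(o_v')=A_v+O(1/N),\qquad G(o_v)=A_v+\sum_bc_{v,b}\gamma_b(0)+O(1/N),\tag{5}$$
the second formula being for $|v|<D$.

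*Step 3. A walk in the tree.* Start at the empty word. At a word $v$ with $|v|<D$, move to $vb$ if some $c_{v,b}\le-1$, and stop if there is no such $b$. By (4), each move lowers $A_v$ by at least $\eta$.

If the walk reaches length $D$, then $G(o_v')\le-q^d+O(1/N)$. If it stops earlier, then all $c_{v,b}=1$, and (5) gives $G(o_v)-G(o_v')\ge e^{-4d}q^d-O(1/N)$. In both cases $\|G\|_\infty\ge cq^d$. ■

**Proof of Theorem 2(b):** *Step 1. The density.* For $k\ge k_0$, with $k_0$ large, apply Proposition 3 with $q_k=\lfloor c(\ln k)^{1/4}\rfloor$. Here $c$ is so small that the corresponding $H_k$ is at most $e^{\sqrt k}$. Put $s_k=\exp(-k^{2/3})$ and
$$\xi_{k,i}=(e_1/k+s_kt_i,\ s_k^2\sigma_i).$$
This amounts to a translation and dilation in $x$, so (3) is preserved. Let $U_{k,i}\subset\mathbb R^{d+1}$ be the ball of radius $s_k^4$ about $\xi_{k,i}$. For $\xi=(t,\sigma)\in U_{k,i}$,
$$|t-e_1/k|\le2s_kH_k,\qquad s_k^3\le\sigma\le4s_k^2.\tag{6}$$
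Put $g_k=g(e_1/k,1)$. Since $|\nabla_\xi\Gamma|\le C/\sigma$ for $\sigma\le1$, we also have
$$\left\|\frac{\Gamma(\cdot,\xi)}{g(\xi)}-\frac{\Gamma(\cdot,\xi_{k,i})}{g_k}\right\|_\infty\le Cs_kH_k,\qquad\xi\in U_{k,i}.\tag{7}$$

Place in each $U_{k,i}$ a rescaled copy of a fixed nonnegative test function, with integral $2^{-k-1}$. For fixed $k$ the sum of these has $C^l$ norm at most $C_lH_k2^{-k}s_k^{-4(d+1+l)}$. This is summable in $k$ for every $l$.

For $k_0$ large the total integral is less than 1. Place the remaining mass in a nonnegative test function on the ball $U_0$ of radius $1/4$ about $(0,1/2)$. Let $\mu$ be the resulting probability density, and set $\Lambda=\mu/g$. On all these balls $|t|<1$ and $0<\sigma<3/4$. Thus $c\le g\le1$ there, and $\Lambda$ has the stated regularity.

*Step 2. Splitting the error.* Let $2^{k-1}<n\le2^k$ with $k$ large, and take any nodes in (1). Nodes at which $\Lambda=0$ contribute nothing. Assign each other node to one ball containing it. Let $F$ be $n$ times the expression inside the absolute value in (1). Then $F$ is a sum, over the balls, of integrals of $\Gamma/g$ against signed measures. The total variations of these measures add up to at most $2^{k+1}$.

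Let $B^*\subset\mathbb R^d$ be the closed ball of radius $e^{-\sqrt k}$ about $e_1/k$, and put $E=\sup_{B^*}|F|$. As $\kappa\le e^\pi$ on $B^*$, it suffices to show $E\ge c\,\ell(n)$.

On $U_0$, and on the balls $U_{j,i}$ with $j\le\sqrt k$, we have $\sigma\ge\exp(-3k^{1/3})$. For such $\xi$ we can write $\Gamma(x,\xi)=\Gamma(e_1/k,\xi)e^{Z(x)}$, where $Z$ is a quadratic polynomial with $|Z|\le1$ on $B^*$. By (2), the contribution of these balls is within $C$, on $B^*$, of a polynomial $P$ of degree at most $2k$.

For $j>\sqrt k$ and $j\ne k$, we have $|1/j-1/k|\ge\frac12\max(j^{-2},k^{-2})$. So (6) gives $|x-t|\ge j^{-2}/4$ for $x\in B^*$ and $\xi\in U_{j,i}$. Then $\Gamma(x,\xi)\le\exp(-cj^{-4}s_j^{-2})\le e^{-j^2}\le e^{-k}$.

Writing $F_k$ for the contribution of the balls $U_{k,i}$, we conclude that
$$|F-F_k-P|\le C\quad\text{on }B^*.\tag{8}$$

*Step 3. The size of $F_k$.* Let $m_i$ be the number of nodes assigned to $U_{k,i}$, and let $\vartheta=n2^{-k-1}\in(\frac14,\frac12]$. The numbers $c_i=1-m_i/\vartheta$ lie in $\{1\}\cup(-\infty,-1]$, and $\vartheta+m_i\le2|c_i|$. Put $G=\sum c_i\Gamma(\cdot,\xi_{k,i})$. By (7) and (3),
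$$\|F_k-(\vartheta/g_k)G\|_\infty\le Cs_kH_k^3(\|G\|_\infty+1).$$
Since $s_kH_k^3\to0$, we get $M:=\|F_k\|_\infty\ge cq_k^d\ge c\,\ell(n)$.

*Step 4. The polynomial cannot cancel $F_k$.* Let $B'\subset B^*$ be the closed ball of radius $\sqrt{s_k}$ about $e_1/k$. By (6), $|F_k|\le C2^ke^{-c/s_k}\le1$ outside the interior of $B'$. Hence the oscillation of $F_k$ on $B'$ is at least $M-1$.

By (8), $|P|\le E+M+C$ on $B^*$. Markov's inequality on the diameters of $B^*$ bounds the oscillation of $P$ on $B'$ by
$$8k^2\sqrt{s_k}\,e^{\sqrt k}(E+M+C)\le\tfrac12(E+M+C).$$
Thus (8) gives $M\le2E+\frac12(E+M)+C$, that is, $E\ge M/5-C$.

This proves (b) for large $n$. Repeating each node $j$ times shows that $E_n\ge E_{jn}$, which covers the remaining $n$. ■

## 4. Balancing Gaussians with Different Centers and Variances

The upper bound rests on the following theorem.

**Theorem 4.** *For any bumps $\gamma_1,\dots,\gamma_n$ on $\mathbb R^d$ there are signs $\epsilon_i=\pm1$ such that*
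$$\Big\|\sum_i\epsilon_i\gamma_i\Big\|_\infty\le C\,\ell(n).$$
*If $n$ is even, one can also require $\sum_i\epsilon_i=0$.*

As in [18], we divide the bumps into cells and give each cell an error with Gaussian decay. The new difficulty is that errors can accumulate over as many as $n$ scales. We therefore make the error of each cell positive on a large set. We can then choose its overall sign to oppose the error from coarser scales.

**Definition 3.** *A bump is standard if $1\le a\le9/8$ and $t\in[0,1]^d$. We write*
$$\gamma_i(x)=\gamma_i(0)e^{p_i\cdot u(x)},\qquad p_i=(a_i,2a_it_i),\quad u(x)=(-|x|^2,x).$$
*A vector $(\nu_i)$ is $k$-balanced at $x_0$ if $\sum_i\nu_i\gamma_i(x_0)P(p_i)=0$ for every polynomial $P$ on $\mathbb R^{d+1}$ of degree less than $k$. We also put*
$$\|F\|_*=\sup_xe^{|x|^2/2}\big(|F(x)|+|\nabla F(x)|\big),$$
$$\Omega(R,x_*)=\{x:|x|\le R\}\cup\{x:|x-x_*|(1+|x|)\le1\}.$$

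Being $k$-balanced at one point amounts to at most $k^{d+1}$ linear conditions. Standard bumps satisfy $|p_i|\le C$ and
$$\|\gamma_i\|_*\le C\gamma_i(0),\qquad\gamma_i(x)\ge c\,\gamma_i(0)e^{-2|x|^2}.\tag{9}$$
For at most $N$ standard bumps, if $|\nu_i|\le2$ and $\nu$ is $k$-balanced at $0$ with $k\ge1$, then
$$\Big\|\sum_i\nu_i\gamma_i\Big\|_*\le CN2^{-k}.\tag{10}$$
Indeed, the sum equals $e^{-|x|^2}\sum\nu_i\gamma_i(0)\mathcal R_k(Z_i)$, where $Z_i=p_i\cdot u(x)+|x|^2$ satisfies $|Z_i|\le|x|^2/8+C|x|$. Now apply (2) to $\mathcal R_k$ and to $\mathcal R_k'=\mathcal R_{k-1}$.

To control the sign of the error we need a relative version of (10), and for this we use a covering lemma. It is a form, for convex functions, of the economical coverings of Arya, da Fonseca and Mount [1], whose exponent goes back to Dudley [4]. We include a proof, using the logarithmic Laplace transform in the manner of Klartag [11].

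**Lemma 5.** *Let $\psi:\mathbb R^d\to\mathbb R$ be convex and $T$-Lipschitz, $T\ge1$. Any subset $Y$ of the closed unit ball can be covered by at most $CT^{d/2}$ sets $y_0+V_{y_0}$, $y_0\in Y$, such that every $v\in V_{y_0}$ satisfies*
$$|v|\le T^{-1/2},\qquad\psi(y_0+4v)+\psi(y_0-4v)-2\psi(y_0)\le C.\tag{11}$$

**Proof:** We may replace $\psi$ by $\psi+|y|$, since this can only increase second differences. The Legendre transform $\psi^*$ is then bounded below, bounded on some unit ball, and infinite for $|p|>2T$. Let $\varrho_y(p)$ be the probability density proportional to $e^{p\cdot y-\psi^*(p)}$. Denote its mean by $m_y$ and its covariance by $\Sigma_y$.

A log-concave density with mean zero and identity covariance is at most $Ce^{-c|z|}$ at each point $z$ (see [10]). Its supremum is at least $c$ by Chebyshev's inequality. Therefore
$$e^{p\cdot y-\psi^*(p)-\psi(y)}=\frac{\varrho_y(p)}{\sup\varrho_y}\le C\exp\big(-c|\Sigma_y^{-1/2}(p-m_y)|\big).\tag{12}$$
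Put $A_y=\Sigma_y+TI$ and $V_y=\{v:v\cdot A_yv\le c_0^2\}$, where $c_0\le1$ is a small constant. For $v\in V_y$, multiply (12) by $e^{\pm4(p-m_y)\cdot v}$ and take the supremum over $p$. This gives $\psi(y\pm4v)-\psi(y)\mp4m_y\cdot v\le C$, and (11) follows.

In the coordinates $z=\Sigma_y^{-1/2}(p-m_y)$, we obtain $\varrho_{y+v}$ from $\varrho_y$ by multiplying by $e^{z\cdot v'}$, with $|v'|\le c_0$, and normalizing. By the exponential decay, the first and second moments change by $O(c_0)$. So for small $c_0$,
$$\tfrac12A_y\le A_{y+v}\le2A_y,\qquad v\in V_y.\tag{13}$$

The map $y\mapsto m_y+Ty$ has positive definite derivative $A_y$, and so is injective. It sends $\{|y|\le2\}$ into the ball of radius $4T$. Hence $\int_{|y|\le2}\det A_y\,dy\le CT^d$, and by the Cauchy–Schwarz inequality
$$\int_{|y|\le2}\sqrt{\det A_y}\,dy\le CT^{d/2}.$$
By (13), each set $y_0+\frac14V_{y_0}$ with $y_0\in Y$ contributes at least $c$ to this integral. A maximal disjoint family of such sets thus has at most $CT^{d/2}$ members.

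For any $y\in Y$, the set $y+\frac14V_y$ meets a member $y_0+\frac14V_{y_0}$ of the family. Then (13) gives $V_y\subset2V_{y_0}$, so $y\in y_0+V_{y_0}$. ■

**Lemma 6.** *Let $N\ge2$, $R\ge1$ and $x_*\in\mathbb R^d$. Consider a nonempty family of at most $N$ standard bumps, with weights satisfying $N^{-2}\le w_i\gamma_i(0)\le1$. There is a set $X_0$ of at most $C(R^{d/2}+(\ln N)^{4d})$ points with the following property. If $|\nu_i|\le4w_i$ and $\nu$ is $k$-balanced at every point of $X_0$, then*
$$\Big|\sum_i\nu_i\gamma_i\Big|\le C_02^{-k}\sum_iw_i\gamma_i\quad\text{on }\Omega(R,x_*),\tag{14}$$
*where $C_0$ depends only on $d$.*

**Proof:** Put $\omega_i=N^2w_i\gamma_i(0)\in[1,N^2]$ and $\Phi(u)=\ln\sum\omega_ie^{p_i\cdot u}$. The function $\Phi$ is convex and $C$-Lipschitz on $\mathbb R^{d+1}$, and
$$S(x):=\sum w_i\gamma_i(x)=N^{-2}e^{\Phi(u(x))}.$$
Say that $x_0$ *controls* $x$ if, with $u_0=u(x_0)$ and $h=u(x)-u_0$,
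$$\Phi(u_0+2h)+\Phi(u_0-2h)-2\Phi(u_0)\le C.\tag{15}$$

*Step 1. Control implies (14).* Suppose that $x_0$ controls $x$ and that $\nu$ is $k$-balanced at $x_0$. Let $\bar p=\nabla\Phi(u_0)$ and $Z_i=(p_i-\bar p)\cdot h$. By convexity and (15), both numbers $\Phi(u_0\pm2h)-\Phi(u_0)\mp2\bar p\cdot h$ lie in $[0,C]$. Thus $\sum w_i\gamma_i(x_0)e^{\pm2Z_i}\le CS(x_0)$. By (2), and convexity once more,
$$\Big|\sum\nu_i\gamma_i(x)\Big|=e^{\bar p\cdot h}\Big|\sum\nu_i\gamma_i(x_0)\mathcal R_k(Z_i)\Big|\le C2^{-k}e^{\bar p\cdot h}S(x_0)\le C2^{-k}S(x).$$

It remains to find few points which together control $\Omega(R,x_*)$. Put $L=3\ln N$. Condition (15) holds whenever $|h|\le C$. So $x_*$ controls the second part of $\Omega(R,x_*)$, and $CL^{4d}$ points suffice to control the ball $|x|\le L^2$.

*Step 2. A shell.* We show that $C\rho^{d/2}$ points suffice to control $\{\rho\le|x|\le2\rho\}$ when $\rho\ge L^2$. Summing over $\rho=2^jL^2\le R$, $j\ge0$, then finishes the proof.

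The inversion $y=\rho x/|x|^2$ maps the shell onto $Y=\{\frac12\le|y|\le1\}$, and
$$u(x)=|y|^{-2}b(y),\qquad b(y)=(-\rho^2,\rho y).$$
For a probability vector $\zeta$ put $p_\zeta=\sum\zeta_ip_i$ and $H(\zeta)=\sum\zeta_i\ln(\omega_i/\zeta_i)$. Then $0\le H(\zeta)\le L$, and $\Phi(u)=\max_\zeta[p_\zeta\cdot u+H(\zeta)]$. Define
$$\psi(y)=\max_\zeta\big[p_\zeta\cdot b(y)+|y|^2H(\zeta)\big].$$
This function is convex because $H\ge0$. Comparing the two maxima gives
$$|\Phi(\tau b(y))-\tau\psi(y)|\le L\,\big|1-\tau|y|^2\big|,\qquad\tau>0.\tag{16}$$
On $|y|\le5$ the function $\psi$ is $T$-Lipschitz with $T=C\rho$, where we take $C$ large. Apply Lemma 5 to a convex $T$-Lipschitz extension of $\psi$ from this ball.

Let $y_0$ be a center of the covering, and let $y=y_0+v\in Y$ with $v\in V_{y_0}$. Denote the corresponding points of the shell by $x_0$ and $x$. Put $\tau_0=|y_0|^{-2}$ and $\tau=|y|^{-2}$. Then
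$$u_0\pm2h=\tau_\pm b(y_\pm),\qquad\tau_\pm=\tau_0\pm2(\tau-\tau_0),\qquad y_\pm=y_0\pm\frac{2\tau}{\tau_\pm}v.$$
Here $|v|\le T^{-1/2}$, which is at most a small constant times $1/L$. Consequently $0<2\tau/\tau_\pm\le4$ and $|1-\tau_\pm|y_\pm|^2|\le C/L$. By (16), the left side of (15) is at most
$$\tau_+\psi(y_+)+\tau_-\psi(y_-)-2\tau_0\psi(y_0)+C.$$
Since $\tau_++\tau_-=2\tau_0$ and $\tau_+y_++\tau_-y_-=2\tau_0y_0$, this expression is unchanged if we subtract from $\psi$ a supporting affine function at $y_0$. After the subtraction, (11) gives $0\le\psi\le C$ on the segment from $y_0-4v$ to $y_0+4v$. Hence $x_0$ controls $x$. ■

The next proposition treats one cell. Its proof uses iterated rounding in the style of Beck and Fiala [2], with a small drift added in each round to fix the sign of the error.

**Proposition 7.** *Let $(\gamma_i)$ be a nonempty finite family of standard bumps.*

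*(a) Let $R\ge1$, $m=R^{d/2}$ and $x_*\in\mathbb R^d$. There are signs $\epsilon_i$ and a number $0<\theta\le m$ such that $F=\sum\epsilon_i\gamma_i$ satisfies*
$$\|F\|_*\le C\theta,\qquad F(x)\ge\theta e^{-2|x|^2}\quad\text{on }\Omega(R,x_*).$$

*(b) For any $z_i\in[-1,1]$ there are signs $\epsilon_i$ with $|\sum(\epsilon_i-z_i)|\le C$ and $\|\sum(\epsilon_i-z_i)\gamma_i\|_*\le C$.*

**Proof:** For (a), we first show that any finite family of standard bumps has signs for which
$$\|F\|_*\le Cm,\qquad F\ge0\quad\text{on }\Omega=\Omega(R,x_*).\tag{17}$$
Start with all $w_i=\frac12$. We move $w$ to a vector of zeros and ones in rounds, never increasing $\sum w_i\gamma_i$ on $\Omega$. A coordinate which reaches 0 or 1 is left fixed.

Let $N$ be the number of fractional coordinates at the start of a round. If $N\le C_1m$, where $C_1$ is a large constant, set them all to zero and stop. This changes the sum by at most $Cm$ in $\|\cdot\|_*$.

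Otherwise, first set to zero the fractional coordinates with $w_i\gamma_i(0)<N^{-2}$. By (9) this changes the sum by at most $C/N$. If no fractional coordinates remain, we are done. If some remain, apply Lemma 6 to them. As $1\le m\le N$, it gives $|X_0|\le C\sqrt{mN}$. Put
$$k=\lfloor c(N/m)^{1/(2d+2)}\rfloor,\qquad\delta=C_02^{-k}.$$
On the remaining fractional coordinates consider the polytope of vectors $w'=(1-\delta)w+\nu$ such that
$$0\le w_i'\le\min(1,4w_i),\qquad\sum_i\nu_i/w_i=0,\qquad\nu\text{ is }k\text{-balanced at each point of }X_0\cup\{0\}.$$
Choose $c$ small and then $C_1$ large, so that there are at most $N/4$ equations, $k\ge1$ and $\delta\le\frac12$. The polytope contains $(1-\delta)w$. Replace $w$ by one of its vertices $w'$.

At most $N/4$ coordinates of $w'$ lie strictly between their bounds. Since $\sum w_i'/w_i\le N$, at most $N/4$ of them equal $4w_i$. So at most $N/2$ coordinates remain fractional.

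We have $|\nu_i|\le\min(1,4w_i)$. By (14), the change $\sum\nu_i\gamma_i-\delta\sum w_i\gamma_i$ is nonpositive on $\Omega$. By (9) and (10), its norm $\|\cdot\|_*$ is at most $CN2^{-k}$. As $N$ is at least halved in each round, the total change has norm at most
$$Cm+Cm\sum_{j\ge0}2^j\,2^{-c2^{j/(2d+2)}}\le Cm.$$
For the final $w$, the signs $\epsilon_i=1-2w_i$ satisfy (17).

Now let $I$ be the whole family if $\sum\gamma_i(0)\le2m$. Otherwise let $I$ be a subfamily with $m\le\sum_I\gamma_i(0)\le2m$. Give the members of $I$ the sign $+1$, and apply (17) to the rest. By (9), part (a) holds with $\theta=c\sum_I\gamma_i(0)$.

For (b), suppose that $N>C$ coordinates lie in $(-1,1)$. Move these within $[-1,1]^N$, requiring the increment to have sum zero and to be $k$-balanced at $0$, where $k=\lfloor(N/4)^{1/(d+1)}\rfloor$. At a vertex of this polytope at most $N/2$ of them remain in $(-1,1)$. Repeat, and round the last $C$ coordinates arbitrarily. The errors (10) have a bounded sum. ■

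**Proof of Theorem 4:** *Step 1. Cells.* Each bump has $(9/8)^l\le a<(9/8)^{l+1}$ for some integer $l$. Split the family into 36 classes according to $l$ modulo 36. It suffices to find, in each class, signs with $\|\sum\epsilon_i\gamma_i\|_\infty\le C\ell(n)$ and $|\sum\epsilon_i|\le C$. For even $n$, changing at most $C$ signs then makes the total sum of the signs zero.

Fix a class and put $D=(9/8)^{18}>8$. For a suitable $r_0$, each bump in the class has a *level* $j\ge0$ such that $1\le ar_j^2<9/8$, where $r_j=r_0D^{-j}$. A *cell* $Q$ of level $j$ consists of all bumps of that level with centers in a cube $t_Q+r_j[0,1)^d$, $t_Q\in r_j\mathbb Z^d$. We consider only nonempty cells. In the variable $(x-t_Q)/r_j$ the bumps of $Q$ are standard.

Put $z_Q(x)=|x-t_Q|/r_j$. For every level $j$, every $Z\ge0$ and every $\beta\ge1/8$,
$$\sum_{Q\text{ of level }j,\ z_Q(x)\ge Z}e^{-\beta z_Q(x)^2}\le Ce^{-\beta Z^2/2}.\tag{18}$$

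The vector $(\lfloor n\gamma_i(x)\rfloor)_i$ is determined by the position of $u(x)$ relative to at most $n^2$ hyperplanes in $\mathbb R^{d+1}$. It therefore takes at most $Cn^{2d+2}$ values. Let $X$ consist of one point for each value, together with all the points $t_Q$. Then $\ln|X|\le C\ln(n+15)$. For any combination of the bumps with coefficients in $[-1,1]$, the supremum norm exceeds the maximum modulus on $X$ by at most 1.

*Step 2. Cell errors which are almost positive.* Put
$$R=2\sqrt{\ln\ln(n+15)},\qquad m=R^{d/2}=2^{d/2}\ell(n).$$
We choose the extra point $x_*$ for each cell by a smoothed version of the heavy path rule for trees [16].

Consider the metric $\rho_j(x,y)=|x-y|/(r_j+|x-y|)$. For $x\in X$, let $\zeta_x$ be the probability measure on $X$ with weights $(1-\rho_j(x,y))/M_j(x)$, where
$$M_j(x)=\sum_{y\in X}(1-\rho_j(x,y)).$$
Let $\Delta_j(x)$ be the mean of $\rho_j(x,\cdot)$ under $\zeta_x$. The inequality $\frac1{1+s}-\frac1{1+Ds}\ge\frac s{2(1+s)^2}$ gives $M_{j+1}\le(1-\Delta_j/2)M_j$. Since $1\le M_j\le|X|$,
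$$\sum_j\Delta_j(x)\le2\ln|X|,\qquad x\in X.\tag{19}$$

For a cell $Q$ of level $j$, let $x_Q$ minimize $(1+z_Q)^2\Delta_j$ on $X$. Let $x\in X$, and write $z=z_Q(x)$ and $s=|x-x_Q|/r_j$. Then
$$\zeta_x\le(1+s)^2\zeta_{x_Q},\qquad1+s\le(1+z)(1+z_Q(x_Q)).$$
Averaging the triangle inequality with respect to $\zeta_x$, and using the choice of $x_Q$, we obtain
$$\frac s{1+s}=\rho_j(x,x_Q)\le\Delta_j(x)+(1+s)^2\Delta_j(x_Q)\le2(1+z)^4\Delta_j(x).\tag{20}$$

Apply Proposition 7(a) to $Q$ with $x_*=(x_Q-t_Q)/r_j$. This gives a signed sum $F_Q$ of the bumps in $Q$, and a number $0<\theta_Q\le m$, with
$$|F_Q|+r_j|\nabla F_Q|\le C\theta_Qe^{-z_Q^2/2}.\tag{21}$$
Define the defect $e_Q=\max(0,\theta_Qe^{-2z_Q^2}-F_Q)$, so that $e_Q\le Cme^{-z_Q^2/2}$.

If $x\in X$ and $e_Q(x)>0$, then $z>R$ and $s>1/(1+z)$. In this case (20) gives $1\le4(1+z)^5\Delta_j(x)$. Therefore, for all $x\in X$,
$$e_Q(x)\le Cm\,e^{-R^2/4}e^{-z^2/8}\Delta_j(x).$$
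Since $e^{-R^2/4}=1/\ln(n+15)$, summing with (18) and (19) yields
$$F_Q\ge\theta_Qe^{-2z_Q^2}-e_Q,\qquad\sum_Qe_Q(x)\le Cm\quad\text{for }x\in X.\tag{22}$$

*Step 3. Signs for the cells.* Let $S_j=\sum s_QF_Q$, the sum being over the cells of level less than $j$. Proceeding by increasing level, choose $s_Q=\pm1$ for each cell $Q$ of level $j$ so that
$$s_QS_j(t_Q)\le0.\tag{23}$$
By (18) and (21),
$$|S_{j+1}-S_j|\le Cm,\qquad|\nabla S_j|\le Cm/r_j.\tag{24}$$
We claim that $|S_j|\le Cm$ on $X$ for all $j$. Condition (23) is unchanged when all signs are reversed, so it suffices to bound $S_j$ from above.

Let $M$ be a large constant to be fixed. In the rest of this step the constants $C$ do not depend on $M$. Suppose $x\in X$ and $S_{j_1}(x)>Mm$. Let $j_0$ be least such that $S_j(x)>Mm$ for all $j_0\le j\le j_1$. Since $S_0=0$, (24) gives $S_{j_0}(x)\le(M+C)m$.

Among the cells with levels in $[j_0,j_1)$, let $\mathcal P$ and $\mathcal N$ be those with sign $+1$ and $-1$ respectively. By (22), the cells of $\mathcal N$ contribute at most $-W+Cm$ at $x$, where
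$$W=\sum_{P\in\mathcal N}\theta_Pe^{-2z_P(x)^2}.$$
A cell $Q\in\mathcal P$ of level $j$ with $|x-t_Q|>r_{j_0}$ has $z_Q(x)>D^{j-j_0}$. By (18) and (21), all such cells together contribute at most $Cm$. We show that the other cells of $\mathcal P$ contribute at most $W$.

Let $Q$ be one of these, of level $j$, and put $z=z_Q(x)$. Since $S_j(t_Q)\le0$ and $S_j(x)>Mm$, (24) forces $|x-t_Q|>r_j$ when $M$ is large. So there is an $i$ with
$$j_0\le i<j,\qquad r_{i+1}<|x-t_Q|\le r_i.$$
In particular $z>D^{j-i-1}$. By (24), $S_i(t_Q)\ge(M-C)m$. The cells with levels in $[i,j)$ therefore lower the sum at $t_Q$ by at least $(M-C)m$.

Those in $\mathcal P$ account for at most $Cm$ of this decrease, by (22) at the point $t_Q\in X$. The cells $P$ with $z_P(t_Q)>z/D$ account for at most
$$Cm(j-i)e^{-z^2/(4D^2)}\le Cm.$$
Let $\mathcal N_Q$ be the set of $P\in\mathcal N$ with level in $[i,j)$ and $z_P(t_Q)\le z/D$. For $M$ large, it follows from (21) that
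$$\sum_{P\in\mathcal N_Q}\theta_P\ge Mm/C.$$
Each $P\in\mathcal N_Q$ has level less than $j$, so $z_P(x)\le2z/D\le z/4$. Thus $e^{-2z_P(x)^2}\ge e^{-z^2/8}$, and
$$F_Q(x)\le Cme^{-z^2/2}\le\frac CM\,e^{-3z^2/8}\sum_{P\in\mathcal N_Q}\theta_Pe^{-2z_P(x)^2}.\tag{25}$$

Fix $P\in\mathcal N$, of level $l$. If $P\in\mathcal N_Q$, then $Q$ has level $j>l$ and $z_Q(x)>D^{j-l-1}$. By (18), the sum of $e^{-3z_Q(x)^2/8}$ over these $Q$ is at most $C$. Hence the sum of (25) over $Q$ is at most $CW/M$, which is at most $W$ for $M$ large.

We conclude that $S_{j_1}(x)\le(M+C)m$, proving the claim. By the choice of $X$, the same bound holds on all of $\mathbb R^d$ with a larger constant.

*Step 4. The sum of the signs.* Order the cells by level, arbitrarily within each level. By Step 3, (18) and (21), every initial segment of $\sum s_QF_Q$ has supremum norm at most $Cm$. The same is then true of every final segment.

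Reverse the signs one cell at a time in this order. Do so continuously, multiplying the coefficients in the current cell by a factor which moves from $1$ to $-1$. The supremum norm stays below $Cm$ throughout. The sum of all coefficients ends at the negative of its initial value, so at some moment it is zero. At that moment, round the coefficients of the current cell by Proposition 7(b). This gives the signs required in Step 1. ■

**Proof of Theorem 2(a):** We use the standard halving argument, as in [14]. Let $\mu$ be a probability measure concentrated on a Borel set $A$ of parameters. By Theorem 1, for some $k$ there are $2^kn$ points of $A$ over which the average of $K(\cdot,\xi)$ is uniformly within $1/n$ of $\int K(\cdot,\xi)\,d\mu$.

Apply Theorem 4 to these bumps and keep the half with sign $+1$. Repeat until $n$ points remain. Passing from $2^jn$ points to $2^{j-1}n$ points changes the average by at most $C\ell(2^jn)/(2^jn)$. Since $\sum_{j\ge1}2^{-j}\ell(2^jn)\le C\ell(n)$, we obtain $\xi_1,\dots,\xi_n\in A$ with
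$$\Big\|n\int K(\cdot,\xi)\,d\mu-\sum_{i=1}^nK(\cdot,\xi_i)\Big\|_\infty\le C\ell(n).\tag{26}$$

The case $\|\Lambda g\|_{L^1}=0$ is trivial, so assume $\|\Lambda g\|_{L^1}=1$. Write $\Lambda g\,d\xi=m_+\mu_+-m_-\mu_-$, where $m_\pm\ge0$, $m_++m_-=1$, and $\mu_\pm$ is a probability measure on $\{\pm\Lambda>0\}$ whenever $m_\pm>0$. Choose integers $n_\pm\ge0$ with $n_++n_-=n$ and $|n_\pm-nm_\pm|\le\frac12$. Apply (26) to $\mu_\pm$ with $n_\pm$ points whenever $n_\pm>0$. Since $f/\kappa=\int K(\cdot,\xi)\Lambda(\xi)g(\xi)\,d\xi$, subtracting the two estimates proves (a). ■

**Remark.** The use of Taylor expansions to balance Gaussian kernels also appears in [9, 18]. The walk in Proposition 3 is related to Hoffman's tree example in combinatorial discrepancy (see [13]), where every signing has either a constant set of siblings or a constant path.

## 5. Applications

Let $f\in\mathcal L^p_s(\mathbb R^d)$, so that $f=G_s*\lambda$, where $G_s$ is the Bessel kernel and $\|f\|_{\mathcal L^p_s}=\|\lambda\|_{L^p}$. The integral formula for $G_s$ [17, p. 132] represents $f$ as in Definition 2, with
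$$\Lambda(t,\sigma)=B(\sigma)\lambda(t),\qquad B(\sigma)=c_s\,e^{-\sigma/(4\pi)}\sigma^{(s-d-2)/2},\tag{27}$$
for a constant $c_s>0$. Corollary 4 of [12] states a bound of order $\sqrt{\ln n/n}$ for $s>d+2-2/p$. For the same sums and the same norm we obtain the following.

**Corollary 8.** *Let $1\le p<\infty$, $s>d$ and $f\in\mathcal L^p_s(\mathbb R^d)$, and let $\Lambda$ be given by (27). With the weights (W),*
$$E_n(\Lambda)\le C_{d,p,s}\,\|f\|_{\mathcal L^p_s}\frac{\ell(n)}n.$$
*For $p=1$ this also holds without weights.*

**Proof:** Let $1/p+1/p'=1$. In the stated cases $\|g(\cdot,\sigma)\|_{L^{p'}(\mathbb R^d)}\le C\max(1,\sigma)^{d/(2p')}$. Hölder's inequality in $t$ gives
$$\|\Lambda g\|_{L^1}\le C\|\lambda\|_{L^p}\int_0^\infty B(\sigma)\max(1,\sigma)^{d/(2p')}\,d\sigma.$$
The integral is finite for $s>d$, and Theorem 2(a) applies. ■

Our second application concerns finite families of Gaussians of height one, each with its own center and variance. The *discrepancy* of such a family is the minimum of $\|\sum\epsilon_i\gamma_i\|_\infty$ over all signs. An *equally weighted $\epsilon$-coreset* is a list of its members, with repetitions allowed, whose average is uniformly within $\epsilon$ of the average of the family. For a common variance in fixed dimension, the discrepancy is $O(1)$ and coresets of size $O(1/\epsilon)$ exist [18].

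**Corollary 9.** *Fix $d$, and consider Gaussians of height one on $\mathbb R^d$ with arbitrary centers and variances.*

*(a) As $n\to\infty$, the largest discrepancy of a family of $n$ of them is of exact order $(\ln\ln n)^{d/4}$.*

*(b) As $\epsilon\to0$, the worst-case size of a smallest equally weighted $\epsilon$-coreset is of exact order $\epsilon^{-1}(\ln\ln(1/\epsilon))^{d/4}$.*

**Proof:** The upper bounds follow from Theorem 4 and from (26) in case (U).

For the lower bound in (a), take $q=\lfloor c(\ln\ln n)^{1/4}\rfloor$ in Proposition 3, with $c$ so small that $N\le n$. For each of the finitely many signings, fix a point at which the sum has modulus at least $cq^d$. Add $n-N$ Gaussians so far away that their sum is at most 1 at all these points.

For the lower bound in (b), let $\Lambda$ be the density of Theorem 2(b) in case (U). By Theorem 1, there is a finite sample in $\{\Lambda>0\}$ whose Gaussians have average within $\epsilon$ of $f$. An $\epsilon$-coreset of size $n$ for this family gives $2\epsilon\ge E_n(\Lambda)\ge c\,\ell(n)/n$. Hence $n\ge c/\epsilon$, and then $n\ge c\,\epsilon^{-1}(\ln\ln(1/\epsilon))^{d/4}$. ■

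## 6. Conclusion

For Gaussians with different centers and variances in a fixed dimension, the order $\sqrt{\ln n/n}$ of [5, 12] can be lowered to $(\ln\ln n)^{d/4}/n$ without changing the form of the approximating sums. It cannot be lowered further, even for smooth compactly supported densities.

Some related questions are not settled here. Our example is not of the product form (27), so we do not claim that the iterated logarithm is needed in Corollary 8. The lower bound also makes no assertion about sums with free coefficients, or with nonzero terms placed where the density vanishes. Finally, we have not tracked the dependence of the constants on $d$, and the VC estimate may be the better bound when $d$ is large and $n$ is moderate.
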